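\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}_{\geq 0}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\wobs}{\mathcal{W}}
\newcommand{\player}{\mathcal{P}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\reset}{\mathsf{reset}}
\newcommand{\DTW}{\mathsf{DTW}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\GDTW}{\mathsf{GDTW}}
\newcommand{\GTW}{\mathsf{GTW}}

\title{Better Late Than Interrupted: A Short Proof of the Complexity of Timed Games with Fixed Window Parity Objectives}
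\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Window parity objectives strengthen parity objectives with a deadline, given as part of the input. Main, Randour and Sproston~\cite{MRS21} proved that verifying such objectives over the time-divergent paths of a timed automaton is \textsf{PSPACE}-complete, and that solving the associated timed games is \textsf{EXPTIME}-complete. Their theorem covers the direct and the prefix-independent variants, in any number of dimensions.

We give a short proof of the full theorem from the same classical results on timed automata and games. The original reduction interrupts the play whenever a deadline expires, so plays and strategies have to be translated between two different games. We record a missed deadline only at the next change of location. An observer can do this without affecting the available moves or the blame for time-convergence, and the two games then have the same plays and the same strategies.
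\end{abstract}

\section{Introduction}

\paragraph{Timed automata and games.}
A timed automaton~\cite{AD94} is a finite automaton whose edges test and reset real-valued clocks. In a timed game, a system and its environment repeatedly propose a delay and an action, and the earlier proposal is carried out. We work with the semantics of de Alfaro et al.~\cite{AFHMS03}: the system must meet its objective if time diverges, and must be responsible for only finitely many steps if it does not. A reduction between such games therefore has to account for responsibility as well as for the objective.

\paragraph{Real-time windows.}
Suppose that locations carry integer priorities, and fix a bound $\lambda$. A step of a play is \emph{good} if it starts a segment that lasts less than $\lambda$ time units and has an even least priority. The \emph{direct timed window objective} asks that all steps be good, and the \emph{timed window objective} tolerates finitely many exceptions. Their \emph{generalized} versions are conjunctions over several priority functions and bounds. Main, Randour and Sproston~\cite{MRS21} introduced these objectives and proved that verification is \textsf{PSPACE}-complete and realizability is \textsf{EXPTIME}-complete for each of them.

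\paragraph{Contributions.}
We give a simpler proof of this result (Theorem~\ref{thm:main}). The idea is that a missed deadline need not be reported when it occurs. If the play changes location again, the miss can be reported then. If it never does, the final location, together with the information recorded so far, determines whether the objective holds.

Windows can thus be followed by an \emph{observer} that acts only when the location changes. The configuration of such an observer is a function of the states visited, so attaching it to a game changes neither the moves nor who is responsible for them (Lemma~\ref{lem:product}). Its correctness follows by cutting a path into blocks (Lemma~\ref{lem:blocks}), and a parity automaton with three priorities reads off its verdict, in any number of dimensions (Lemma~\ref{lem:dpa}).

\paragraph{Comparison.}
The only earlier proof we know of is that of~\cite{MRS21}. It stops time at each deadline with an invariant, and sends the play through an auxiliary location using new actions. Some original moves are thereby disabled, and one original step may become arbitrarily many. Most of that proof deals with the consequences. It builds an expansion map and a projection map on plays, proves that each preserves the objectives, classifies the time-convergent plays, and gives two translations of strategies, which rely on the sufficiency of move-independent strategies. These arguments must then be adapted to several dimensions.

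Here, one bijection replaces the maps and the translations, one lemma deals with the objectives, and several dimensions are handled by applying that lemma to each. The price is that we reduce to a three-priority automaton, with a number of states linear in the number of locations of the product, rather than to safety and co-B\"uchi objectives. This costs a polynomial in the size of the product and does not affect the complexity classes.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the model and lists the results we import. Section~\ref{sec:windows} defines the objectives. The reduction is given in Section~\ref{sec:reduction} and completed for any number of dimensions in Section~\ref{sec:multi}. Section~\ref{sec:complexity} derives the complexity bounds.

\paragraph{Related work.}
Windows originate with Chatterjee et al.~\cite{CDRR15}, and window parity games on graphs with Bruy\`ere, Hautem and Randour~\cite{BHR16}. From these works and~\cite{MRS21} we take the idea of following one window at a time; their ``inductive property'' is reproved inside Lemma~\ref{lem:blocks}. Summarizing a window by its least priority and one clock is due to~\cite{MRS21}, as is the reduction behind the lower bounds. Combining a system with a deterministic timed specification is classical, in verification~\cite{AD94} and in control~\cite{DM02}. The principle that purely observing variables do not change the winner is also used to encode divergence and blame~\cite{AFHMS03,CHP11}; see in particular \cite[Lemma~1]{CP11}. What we add is the postponed detection of missed deadlines, which lets this principle apply to windows. The variant in which the bound is not given is studied in~\cite{MRS22} and is not considered here.

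\section{Preliminaries}\label{sec:prelim}

\paragraph{Timed automata.}
A \emph{constraint} over a finite set $C$ of clocks is a conjunction of comparisons $x\sim c$, where $x\in C$, ${\sim}\in\{<,\leq,\geq,>\}$, and $c\in\IN$ is written in binary. For a valuation $\nu\in\IR^C$, the valuation $\nu+\delta$ adds $\delta$ to every clock, and $\reset_D(\nu)$ sets the clocks of $D$ to zero.

A \emph{timed automaton} (TA) $\aut=(L,\ell_\init,C,\Sigma,I,E)$ has finite sets $L$ of locations, $C$ of clocks and $\Sigma$ of actions, an initial location $\ell_\init$, an invariant constraint $I(\ell)$ for each location, and a finite set $E$ of edges. An edge $(\ell,g,a,D,\ell')$ consists of a source, a guard constraint, an action, a set of clocks to reset and a target. A distinguished clock $\gamma$ is never reset. TAs are deterministic: distinct edges with the same source and action have incompatible guards.

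A \emph{state} is a pair $(\ell,\nu)\in L\times\IR^C$. The initial state has location $\ell_\init$ and all clocks at zero. A \emph{move} is a pair $m=(\delta,a)\in\IR\times(\Sigma\cup\{\bot\})$. We write $(\ell,\nu)\xrightarrow{m}(\ell',\nu')$, and call $m$ \emph{enabled} in $(\ell,\nu)$, if $\nu+\delta\models I(\ell)$ and
\begin{itemize}
\item either $a=\bot$ and $(\ell',\nu')=(\ell,\nu+\delta)$,
\item or some edge $(\ell,g,a,D,\ell')$ satisfies $\nu+\delta\models g$ and $\nu'=\reset_D(\nu+\delta)\models I(\ell')$.
\end{itemize}
In both cases $\delta=\nu'(\gamma)-\nu(\gamma)$. A \emph{path} is an infinite sequence of consecutive transitions from the initial state. It is \emph{time-divergent} if $\gamma$ is unbounded along it.

\paragraph{Timed games.}
A \emph{timed game} (TG) $\game=(\aut,\Sigma_1,\Sigma_2)$ partitions the actions of a TA between players $\player_1$ and $\player_2$. In state $s$, each $\player_i$ picks an enabled move $m^{(i)}=(\delta^{(i)},a^{(i)})$ with $a^{(i)}\in\Sigma_i\cup\{\bot\}$. We call $\player_i$ \emph{responsible} for a step from $s$ to $s'$ if
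\begin{equation}\label{eq:resp}
\delta^{(i)}\leq\delta^{(3-i)}\qquad\text{and}\qquad s\xrightarrow{m^{(i)}}s'.
\end{equation}
The game may proceed to any $s'$ for which at least one player is responsible. A \emph{play} is an infinite sequence of states and pairs of moves obtained in this way from the initial state, and a \emph{history} is a finite such sequence ending in a state. The state sequence of a play is also that of a path.

\paragraph{Objectives and strategies.}
An \emph{objective} is a set of infinite state sequences. A path or play satisfies it if its state sequence belongs to it. For $F\subseteq L$, the objective $\Safe(F)$ forbids all visits to $F$. A \emph{deterministic parity automaton} (DPA) is a complete deterministic finite automaton with a priority on each state. It accepts an infinite word if the least priority occurring infinitely often in its run is even. A DPA over the alphabet $L$ defines an objective by reading the sequence of locations.

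A \emph{strategy} of $\player_1$ assigns to each history a move that $\player_1$ may pick in its last state. It is \emph{winning} for an objective $\Psi$ if, among the plays in which $\player_1$ follows it, the time-divergent ones satisfy $\Psi$, and the others have only finitely many steps for which $\player_1$ is responsible.

\paragraph{Decision problems.}
\emph{Verification} asks whether every time-divergent path of a TA satisfies an objective. \emph{Realizability} asks whether $\player_1$ has a winning strategy in a TG. We import the following classical results, none of which concerns windows; the proof in~\cite{MRS21} rests on them too. Let $c_x$ be the largest constant compared with clock $x$ (zero if there is none), and let
\[\rho(\aut)=|C|!\cdot 2^{|C|}\cdot\prod_{x\in C}(2c_x+2)\]
be the usual bound on the number of clock regions.

\begin{theorem}\label{thm:known}
In the first two items, the objective is given by a DPA $H$ over $L$ with priorities in $\{1,2,3\}$.
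\begin{enumerate}
\item[(a)] Verification is decidable in space polynomial in the sizes of $\aut$ and $H$~\cite{AD94}.
\item[(b)] Realizability is decidable in time polynomial in $\rho(\aut)$ and the sizes of $\game$ and $H$~\cite{AFHMS03}.
\item[(c)] For objectives $\Safe(F)$, verification is \textsf{PSPACE}-hard~\cite{AD94} and realizability is \textsf{EXPTIME}-hard~\cite{HK99}.
\end{enumerate}
\end{theorem}

Item (a) is the emptiness test for timed B\"uchi automata: write $\bot$-moves as self-loops and synchronize with a B\"uchi automaton of linear size for the complement of $H$. The second half of (c) is the hardness of safety control, in the form used in~\cite{MRS21}.

\section{Window objectives}\label{sec:windows}

Fix a priority function $p\colon L\to\{0,\ldots,d-1\}$ with $d\leq|L|$, and an integer $\lambda\geq 1$ written in binary. For a path or play with states $(\ell_n,\nu_n)_{n\in\IN}$, put
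\[t_n=\nu_n(\gamma)\qquad\text{and}\qquad\mu(n,j)=\min_{n\leq r\leq j}p(\ell_r).\]
Step $n$ is \emph{good} if there is some $j\geq n$ such that $\mu(n,j)$ is even and $t_j-t_n<\lambda$. The \emph{direct timed window objective} $\DTW(p,\lambda)$ requires all steps to be good. The \emph{timed window objective} $\TW(p,\lambda)$ requires all but finitely many steps to be good.

The definition in~\cite{MRS21} also considers a window opened $\delta\in[0,t_{n+1}-t_n]$ time units after step $n$, for which the inequality becomes $t_j-t_n-\delta<\lambda$. The case $\delta=0$ implies all the others, so the objectives are the same.

Given $k$ priority functions $p=(p_1,\ldots,p_k)$ and bounds $\lambda=(\lambda_1,\ldots,\lambda_k)$, the \emph{generalized} objectives are
\[\GDTW(p,\lambda)=\bigcap_{i=1}^k\DTW(p_i,\lambda_i)\qquad\text{and}\qquad\GTW(p,\lambda)=\bigcap_{i=1}^k\TW(p_i,\lambda_i).\]

\section{Reduction}\label{sec:reduction}

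Fix a TA $\aut=(L,\ell_\init,C,\Sigma,I,E)$. We first show that observing its changes of location does not alter the games played on it. We then describe an observer for one window objective.

\subsection{Observing a game}

\begin{definition}
An \emph{observer} $\obs$ consists of a finite set $Q$ of values, an initial value $q_\init$, a finite set $Z$ of clocks disjoint from $C$, and finitely many \emph{rules} $(q,\ell',h,R,q')$, where $q,q'\in Q$, $\ell'\in L$, $R\subseteq Z$, and $h$ is a constraint over $Z$. For all $q$, $\ell'$ and $\zeta\in\IR^Z$, exactly one rule $(q,\ell',h,R,q')$ must satisfy $\zeta\models h$.

The \emph{product} $\aut\otimes\obs$ has locations $L\times Q$, initial location $(\ell_\init,q_\init)$, clocks $C\cup Z$ and actions $\Sigma$. The invariant of $(\ell,q)$ is $I(\ell)$. For each $q\in Q$, an edge $(\ell,g,a,D,\ell')\in E$ has the following \emph{copies} in the product:
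\begin{itemize}
\item if $\ell'=\ell$, the edge $((\ell,q),\,g,\,a,\,D,\,(\ell,q))$;
\item if $\ell'\neq\ell$, the edge $((\ell,q),\,g\wedge h,\,a,\,D\cup R,\,(\ell',q'))$ for each rule $(q,\ell',h,R,q')$.
\end{itemize}
For $\game=(\aut,\Sigma_1,\Sigma_2)$, we let $\game\otimes\obs=(\aut\otimes\obs,\Sigma_1,\Sigma_2)$.
\end{definition}

The product is deterministic, because $\aut$ is and because distinct rules for the same $q$ and $\ell'$ have incompatible guards. We write its states as pairs $(s,o)$, where $s$ is a state of $\aut$ and $o=(q,\zeta)\in Q\times\IR^Z$. An objective $\Psi'$ of $\aut\otimes\obs$ \emph{matches} an objective $\Psi$ of $\aut$ if, along every time-divergent path of the product,
\[(s_0,o_0)(s_1,o_1)\ldots\in\Psi'\iff s_0s_1\ldots\in\Psi.\]

\begin{lemma}\label{lem:product}
If $\Psi'$ matches $\Psi$, then verification has the same answer on $(\aut,\Psi)$ and $(\aut\otimes\obs,\Psi')$, and realizability has the same answer on $(\game,\Psi)$ and $(\game\otimes\obs,\Psi')$.
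\end{lemma}

\begin{proof}
Let $o=(q,\zeta)$, $s=(\ell,\nu)$ and $s'=(\ell',\nu')$, with $\delta=\nu'(\gamma)-\nu(\gamma)\geq 0$. Define
\[U(o,s,s')=\begin{cases}(q,\zeta+\delta)&\text{if }\ell'=\ell,\\ (q',\reset_R(\zeta+\delta))&\text{if }\ell'\neq\ell,\end{cases}\]
where $(q,\ell',h,R,q')$ is the rule with $\zeta+\delta\models h$. For every move $m$,
\begin{equation}\label{eq:step}
(s,o)\xrightarrow{m}(s',o')\iff s\xrightarrow{m}s'\ \text{ and }\ o'=U(o,s,s').
\end{equation}
For $\bot$-moves, this holds because invariants are unchanged. For other moves, an edge that can be taken from $s$ after a given delay has exactly one copy that can be taken from $(s,o)$ after that delay. This copy has the same effect on $s$ and updates $o$ by $U$. An edge that cannot be taken has no such copy.

The point of~\eqref{eq:step} is that $U$ does not depend on $m$. The same moves are enabled in $(s,o)$ and in $s$. Moreover, by~\eqref{eq:resp}, for any pair of moves, $\player_i$ is responsible for a step from $(s,o)$ to $(s',o')$ if and only if $o'=U(o,s,s')$ and $\player_i$ is responsible for the step from $s$ to $s'$.

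The initial $o$ is fixed. Hence erasing the observer is a bijection from the paths, histories and plays of the product onto the original ones, and it preserves prefixes, moves, time-divergence and responsibility. Under this bijection the two games have the same strategies, followed by the same plays. Since $\Psi$ and $\Psi'$ agree whenever time diverges, both claims follow.
\end{proof}

\subsection{Encoding the objective in an observer}

Fix one priority function $p$ and one bound $\lambda$.

\begin{definition}
The \emph{window observer} $\wobs(p,\lambda)$ has one clock $z$, values $\{0,\ldots,d-1\}\cup\{\bad\}$, and initial value $p(\ell_\init)$. The value $\bad$ is neither even nor odd. The rules $(q,\ell',h,R,q')$ are as follows.
\[
\begin{array}{l|llll}
 & q & h & R & q'\\\hline
\text{restart} & \text{even or }\bad\quad & \true & \{z\}\quad & p(\ell')\\
\text{extend} & \text{odd} & z<\lambda\quad & \varnothing & \min\{q,p(\ell')\}\\
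\text{time-out} & \text{odd} & z\geq\lambda & \varnothing & \bad
\end{array}
\]
\end{definition}

A path of a product \emph{settles in} $(\ell,q)$ if it eventually stays in that location forever. Observers act only when the location of $\aut$ changes, so along a path that does not settle, the location of $\aut$ changes infinitely often.

Settling paths need their own acceptance criterion. For instance, a path that moves at once from priority $1$ to a location of priority $2$, and waits there forever, violates $\DTW(p,\lambda)$ without ever producing $\bad$. Its final value $q=1$ reveals the violation.

\begin{lemma}\label{lem:blocks}
Consider a time-divergent path of $\aut\otimes\wobs(p,\lambda)$. The underlying path of $\aut$ satisfies each objective exactly under the condition in the following table.
\[
\begin{array}{l|l|l}
 & \text{the path does not settle} & \text{the path settles in }(\ell,q)\\\hline
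\DTW(p,\lambda) & \bad\text{ never occurs} & \bad\text{ never occurs and }q\text{ is even}\\
\TW(p,\lambda) & \bad\text{ occurs finitely often} & p(\ell)\text{ is even}
\end{array}
\]
\end{lemma}

\begin{proof}
Let $(\ell_j,q_j)$ be the location at step $j$. Partition $\IN$ into intervals, called \emph{blocks}, by starting a block at step $0$ and at every step reached by a restart. Consider the block starting at $n$. We have $q_n=p(\ell_n)$, and $z$ equals $t_j-t_n$ at each step $j$ of the block. As long as the values are odd, $q_j=\mu(n,j)$. There are three possibilities.

\begin{itemize}
\item \emph{Open block: all its values are odd.} No restart can end the block, so it is infinite and $\mu(n,j)$ is odd for all $j\geq n$. Step $n$ is not good.

\item \emph{Late block: its first non-odd value $q_j$ is $\bad$.} Then $t_j-t_n\geq\lambda$, and $\mu(n,r)$ is odd for $n\leq r<j$. Step $n$ is not good.

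\item \emph{Closed block: its first non-odd value $q_j$ is even.} Either $j=n$, or the extend rule has just lowered an odd minimum to $q_j$. In both cases $t_j-t_n<\lambda$ and $q_j=\mu(n,j)=p(\ell_j)$. For $n\leq r\leq j$ we get $\mu(r,j)=p(\ell_j)$ and $t_j-t_r<\lambda$, so step $r$ is good. The next change of location is a restart, so any later step of the block is still in $\ell_j$, whose priority is even. All steps of the block are good.
\end{itemize}

A non-odd value persists until the end of its block, so $\bad$ occurs in the late blocks and in no others. Thus $\DTW(p,\lambda)$ holds if and only if $\bad$ never occurs and no block is open.

Suppose that the path does not settle. Then every block is finite. Indeed, by divergence there are infinitely many changes of location after time $t_n+\lambda$. If the block starting at $n$ has not ended before, the first of them is a restart or a time-out, and in the latter case the second is a restart. In particular no block is open, which gives the condition for $\DTW(p,\lambda)$. Each late block contains a finite, non-zero number of steps that are not good, and closed blocks contain none. Hence $\TW(p,\lambda)$ holds if and only if there are finitely many late blocks, that is, finitely many occurrences of $\bad$.

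Suppose that the path settles in $(\ell,q)$. There is then a last block. It is the only one that can be open, and it is open exactly when $q$ is odd. This gives the condition for $\DTW(p,\lambda)$. Finally, for all large $n$ we have $\mu(n,j)=p(\ell)$ for every $j\geq n$, so such a step $n$ is good if and only if $p(\ell)$ is even.
\end{proof}

\section{Multi-dimensional objectives}\label{sec:multi}

Let now $p=(p_1,\ldots,p_k)$ and $\lambda=(\lambda_1,\ldots,\lambda_k)$, with $k\geq 1$. Let $\wobs$ be the observer that runs all the $\wobs(p_i,\lambda_i)$ side by side, with separate clocks $z_1,\ldots,z_k$. Its values are the $k$-tuples $q=(q(1),\ldots,q(k))$ of values. A rule for $q$ and $\ell'$ chooses, for each $i$, a rule of $\wobs(p_i,\lambda_i)$ for $q(i)$ and $\ell'$, and takes the conjunction of the guards, the union of the resets and the tuple of new values. Exactly one choice is satisfied by any valuation, as required.

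Let $L'$ be the set of locations of $\aut\otimes\wobs$, and let $\Bad\subseteq L'$ consist of the $(\ell,q)$ with $q(i)=\bad$ for some $i$.

\begin{lemma}\label{lem:dpa}
Each of $\GDTW(p,\lambda)$ and $\GTW(p,\lambda)$ is matched by the objective of a DPA over $L'$ with priorities in $\{1,2,3\}$ and at most $3|L'|+1$ states. This DPA is computable in time polynomial in the size of $\aut\otimes\wobs$.
\end{lemma}

\begin{proof}
For $F\subseteq L'$, let $H_F$ have states $L'\times\{1,2,3\}$, where $(u,c)$ has priority $c$. It starts in $(u_0,2)$, where $u_0$ is the initial location of the product. On reading $v$ in state $(u,c)$, it moves to
\[\begin{cases}(v,1)&\text{if }v\neq u\text{ and }v\in\Bad,\\ (v,3)&\text{if }v=u\text{ and }v\notin F,\\ (v,2)&\text{otherwise.}\end{cases}\]
On a path that settles in $v$, the priority is eventually always $2$ if $v\in F$, and eventually always $3$ otherwise. Such a path is accepted if and only if $v\in F$. On any other path, each of the infinitely many changes of location yields priority $1$ or $2$. Such a path is accepted if and only if it visits $\Bad$ finitely often.

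For $\GTW(p,\lambda)$, take $H_F$ with $F=\{(\ell,q)\mid\text{all }p_i(\ell)\text{ are even}\}$. For $\GDTW(p,\lambda)$, take $H_F$ with $F=\{(\ell,q)\mid\text{all }q(i)\text{ are even}\}$, and redirect every transition that reads a location of $\Bad$ to a new sink of priority $1$.

Keeping only component $i$ of the observer turns a path of $\aut\otimes\wobs$ into a path of $\aut\otimes\wobs(p_i,\lambda_i)$, and one settles if and only if the other does. In both cases, the DPA therefore checks exactly the conjunction over $i$ of the conditions in Lemma~\ref{lem:blocks}.
\end{proof}

\section{Algorithms and complexity}\label{sec:complexity}

\subsection{Algorithms}

\begin{lemma}\label{lem:upper}
For $\GDTW$ and $\GTW$, realizability is in \textsf{EXPTIME} and verification is in \textsf{PSPACE}.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:product} and~\ref{lem:dpa}, it suffices to solve each problem on the product with $\wobs$, for a DPA with priorities in $\{1,2,3\}$. The product has $|L|(d+1)^k$ locations and at most $|E|(2d+2)^k$ edges. Each guard gains at most $k$ comparisons, and
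\[\rho(\aut\otimes\wobs)\leq(|C|+k)!\cdot 2^{|C|+k}\cdot\prod_{x\in C}(2c_x+2)\cdot\prod_{i=1}^k(2\lambda_i+2).\]
All these quantities are at most exponential in the size of the input, and so is the time needed to build the product and the DPA. Theorem~\ref{thm:known}(b) then decides realizability in exponential time.

For verification, all time-divergent paths satisfy a conjunction if and only if they all satisfy each conjunct. We may thus treat the dimensions one after the other, reusing space. For $k=1$, the product and the DPA are built in polynomial time, and Theorem~\ref{thm:known}(a) applies.
\end{proof}

\subsection{Lower bounds}

We use the reduction from safety of~\cite{MRS21}. It is a product with a clock-free observer, so Lemma~\ref{lem:product} also proves its correctness.

\begin{lemma}\label{lem:lower}
For $\DTW$ and $\TW$, verification is \textsf{PSPACE}-hard and realizability is \textsf{EXPTIME}-hard.
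\end{lemma}

\begin{proof}
Given $F\subseteq L$, let $\obs$ have values $\{0,1\}$ and no clocks. Its initial value is $1$ if and only if $\ell_\init\in F$. Its rules are $(q,\ell',\true,\varnothing,q')$, where $q'=1$ if and only if $q=1$ or $\ell'\in F$. The product is computable in polynomial time. Equip it with the priority function $p(\ell,q)=q$.

If a path avoids $F$, all its priorities are $0$ and every step is good. Otherwise, all priorities from the first visit to $F$ onwards are $1$, and none of these steps is good. So both $\DTW(p,1)$ and $\TW(p,1)$ match $\Safe(F)$. Lemma~\ref{lem:product} and Theorem~\ref{thm:known}(c) conclude the proof.
\end{proof}

\subsection{Wrap-up}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} together prove the main theorem of~\cite{MRS21}.

\begin{theorem}\label{thm:main}
For generalized timed window parity objectives, direct or not, with window bounds given in binary, verification is \textsf{PSPACE}-complete and realizability is \textsf{EXPTIME}-complete. The upper bounds hold when the number of dimensions is part of the input, and the lower bounds hold already in one dimension.
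\end{theorem}

The estimates in Lemma~\ref{lem:upper} also recover a finer conclusion of~\cite{MRS21}. For a fixed number of dimensions, these games are solved in time polynomial in the size of the game, the region bound $\rho(\aut)$ and the values of the window bounds, with an exponent that does not depend on the number of priorities.

\begin{thebibliography}{10}

\bibitem{AFHMS03}
L.~de Alfaro, M.~Faella, T.~A. Henzinger, R.~Majumdar, and M.~Stoelinga.
The element of surprise in timed games.
In \emph{CONCUR 2003}, LNCS 2761, pages 144--158, 2003.

\bibitem{AD94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
\emph{Theoretical Computer Science}, 126(2):183--235, 1994.

\bibitem{BHR16}
V.~Bruy\`ere, Q.~Hautem, and M.~Randour.
Window parity games: an alternative approach toward parity games with time bounds.
In \emph{GandALF 2016}. arXiv:1606.01831.

\bibitem{CDRR15}
K.~Chatterjee, L.~Doyen, M.~Randour, and J.-F. Raskin.
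Looking at mean-payoff and total-payoff through windows.
\emph{Information and Computation}, 242:25--52, 2015.

\bibitem{CHP11}
K.~Chatterjee, T.~A. Henzinger, and V.~S. Prabhu.
Timed parity games: complexity and robustness.
\emph{Logical Methods in Computer Science}, 7(4:08), 2011.

\bibitem{CP11}
K.~Chatterjee and V.~S. Prabhu.
Synthesis of memory-efficient real-time controllers for safety objectives (full version).
arXiv:1101.5842, 2011.

\bibitem{DM02}
D.~D'Souza and P.~Madhusudan.
Timed control synthesis for external specifications.
In \emph{STACS 2002}, LNCS 2285, 2002.

\bibitem{HK99}
T.~A. Henzinger and P.~W. Kopke.
Discrete-time control for rectangular hybrid automata.
\emph{Theoretical Computer Science}, 221(1--2):369--392, 1999.

\bibitem{MRS21}
J.~C.~A. Main, M.~Randour, and J.~Sproston.
Time flies when looking out of the window: timed games with window parity objectives.
In \emph{CONCUR 2021}, LIPIcs 203, pages 25:1--25:16, 2021. Full version: arXiv:2105.06686.

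\bibitem{MRS22}
J.~C.~A. Main, M.~Randour, and J.~Sproston.
Timed games with bounded window parity objectives.
arXiv:2205.04197, 2022.

\end{thebibliography}

\end{document}
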